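\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage,mathtools}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tD}{\mathsf{D}}
\newcommand{\tN}{\mathsf{N}}
\newcommand{\tK}{\mathsf{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\slope}{sl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
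\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}

\title{Two-Layer Network Approximation of Elliptic Boundary Value Problems with Arbitrary Barron Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider second-order elliptic equations on $(0,1)^d$ with homogeneous Dirichlet or Neumann conditions. Chen and Huang approximated their solutions to accuracy $\varepsilon$ by two-layer networks of width $d^{C|\log\varepsilon|}$ when the data are sine and cosine series matched to the boundary. We prove this bound for arbitrary spectral Barron data of any positive order. It therefore holds for data in the representational Barron space of any Lipschitz activation, which answers a question of theirs. For the Dirichlet problem we also obtain the bound $\exp(C|\log\varepsilon|^2)$, uniformly in $d$. For cosine networks both bounds are optimal up to the constant $C$, already for the operator $-\Delta+1$.
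\end{abstract}

\tableofcontents

\section{Introduction}
The cost of a grid-based solver for a partial differential equation (PDE) grows exponentially with the number of variables. Neural network methods, such as the Deep Ritz method~\cite{EY18} and physics-informed networks~\cite{RPK19}, are meant to escape this \emph{curse of dimensionality}. They can do so only if the solution is close to a network of moderate size.

For two-layer networks, the standard sufficient condition is due to Barron~\cite{Bar93}: a function whose Fourier transform has a finite weighted $L^1$ norm is approximated by $k$ neurons at the rate $k^{-1/2}$ in every dimension. Building on~\cite{MLR21}, Chen, Lu and Lu~\cite{CLL21} passed from Barron bounds on the data of an elliptic equation on $\R^d$ to approximation of its solution, by following a Barron norm along a convergent iteration. Marwah et al.~\cite{MLLR23} and Chen and Huang~\cite{CH25} developed this method on the unit hypercube. The latter obtained the width $d^{C|\log\varepsilon|}$ for both Dirichlet and Neumann problems.

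In~\cite{CH25}, each datum must have a summable sine or cosine expansion of a prescribed parity. The problem then reflects to a periodic problem with Barron data. The restriction is severe: it excludes every constant diffusion matrix that is not diagonal, and it excludes the source $f=1$ in the Dirichlet problem. It also excludes most data given by neural networks. This leads to the first open question in~\cite[Section~4]{CH25}:
\begin{quote}
\emph{Does the approximation theory extend to coefficients that belong only to a representational Barron space, that is, to coefficients that are infinitely wide two-layer networks of bounded norm?}
\end{quote}
We show that it does, with no loss in the order of the width.

\subsection{Contributions}\label{sec:contrib}
Let $\Omega=(0,1)^d$ with $d\ge2$, and let $\nu$ be its outer normal. We treat two problems.
\begin{itemize}
\item \textbf{The Dirichlet problem:}
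\begin{equation}\label{eq:D}
-\nabla\cdot(A\nabla u)+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.
\end{equation}
\item \textbf{The Neumann problem:}
\begin{equation}\label{eq:N}
-\nabla\cdot(A\nabla u)+cu=f\ \text{ in }\Omega,\qquad A\nabla u\cdot\nu=0\ \text{ on }\partial\Omega.
\end{equation}
\end{itemize}
The following statement summarizes Theorems~\ref{thm:cos}, \ref{thm:relu} and~\ref{thm:lower}.

\begin{theorem}[Main Results, Informal Version]
Suppose that the equation is uniformly elliptic and that $A_{ij}$, $c$ and $f$ have bounded spectral Barron norm of some positive order, or bounded representational Barron norm. Then the solution is within $\varepsilon$ in $H^1(\Omega)$ of a two-layer cosine or ReLU network of width at most
\[
\min\{d,\varepsilon^{-1}\}^{C|\log\varepsilon|}\quad\text{for \eqref{eq:D}},\qquad\qquad
d^{C|\log\varepsilon|}\quad\text{for \eqref{eq:N}}.
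\]
No smallness, parity or boundary compatibility is required. For cosine networks, neither bound holds with an exponent $o(|\log\varepsilon|)$.
\end{theorem}

The difficulty is that the Dirichlet and Neumann Laplacians distort a general plane wave in all $d$ coordinates at once, and the resulting losses in the Barron norm multiply. We keep the three steps of~\cite{CH25}, but change both the iteration and the norm.
\begin{enumerate}[Step 1.]
\item For the Neumann problem, we take the Sobolev gradient in a nonlocal inner product that is equivalent to the usual one uniformly in $d$. In one variable, its heat flow maps affine functions to affine functions. We reduce the Dirichlet problem to mixed problems with only $O(|\log\varepsilon|)$ Dirichlet directions. See Theorem~\ref{thm:step1}.
\item We prove that these one-dimensional flows move a plane wave away from the set of plane waves much more slowly than they dissipate its mass (Lemma~\ref{lem:stable}). A product of such functions can be approximated at a Barron cost that does not depend on the number of factors (Lemma~\ref{lem:product}). These products generate a norm that grows by a factor $O(d^2)$ per iteration. See Theorem~\ref{thm:step2}.
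\item We smooth the approximation by averaging over contractions of the cube, and then sample neurons. See Theorem~\ref{thm:step3}.
\end{enumerate}

\begin{example}
Let $A_0$ be a constant symmetric matrix with spectrum in $[1,2]$, and let
\[
A(x)=A_0+|x_1-x_2|\,\Id,\qquad c(x)=1+x_1,\qquad f(x)=1.
\]
None of the three data satisfies the hypotheses of~\cite{CH25} for the Dirichlet problem. Each entry is a ReLU network of bounded norm. Our results give a network of width $\exp(C|\log\varepsilon|^2)$ for \eqref{eq:D} in every dimension, with an absolute constant $C$.
\end{example}

\subsection{Related Work}
A parallel line of research asks when the solution is itself a Barron function. For the Laplacian with a potential, this was studied with cosine series on the cube in~\cite{LLW21} and on $\R^d$ in~\cite{CLLZ23}. Chen, Huang, Yang and Zhou~\cite{CHYZ26} allow a leading coefficient that is a small Barron perturbation of a constant matrix on $\R^d$. They obtain the dimension-free width $O(\varepsilon^{-2})$ when the lower-order perturbations are also small. Theorem~\ref{thm:lower} shows that no such bound holds on the cube for general Barron sources, even with constant coefficients.

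Boundaries are known to obstruct regularity in representational Barron spaces~\cite{EW22,Woj26}. Wojtowytsch~\cite{Woj26} shows that harmonic functions with Barron boundary values can still be approximated at logarithmic Barron cost on half-spaces and planar rectangles. His bounds are much smaller than ours, but concern the Laplacian on those domains. For deep networks, Grohs and Herrmann~\cite{GH22} treat the high-dimensional Poisson problem by a probabilistic representation. We know of no earlier bound of the order above for two-layer networks with variable leading coefficients and unrestricted Barron data on the cube.

Several tools in the proof are classical. Our inner product is a rank-one modification of the form of the Krein--von Neumann Laplacian~\cite{AGMST}. The exponential weights in Step~1 are those of Combes and Thomas~\cite{CT73}. The use of a small positive smoothness to avoid a logarithmic loss in Step~2 follows Da Prato and Grisvard~\cite{DG75}. The energy comparison in Step~3 is in the manner of Savar\'e~\cite{Sav98}. Our lower bounds use a matrix rank test; a different test of this kind, for general ridge functions, appears in~\cite{ZR}.

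\subsection{Organization}
Section~\ref{sec:main} defines the function spaces and states the results. Section~\ref{sec:proof} carries out the three steps. Appendix~\ref{sec:app} contains an embedding, two one-dimensional estimates and the lower bounds.

\section{Barron Spaces and Main Results}\label{sec:main}
The data $A$, $c$ and $f$ are real; auxiliary functions may be complex. We write $\|\cdot\|_p$ for the $L^p$ norm, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and $e_w(x)=e^{iw\cdot x}$.

\begin{assumption}[Ellipticity]\label{A1}
The matrix $A(x)$ is symmetric, and there are constants $0<\lambda\le1\le\Lambda$ such that $c(x)$ and all eigenvalues of $A(x)$ lie in $[\lambda,\Lambda]$ for every $x\in\Omega$.
\end{assumption}

Put $Q(u,v)=\int_\Omega(A\nabla u\cdot\nabla\bar v+cu\bar v)$ and $Q(v)=Q(v,v)$. For $f\in L^2(\Omega)$, the weak solutions $u_D^*\in H_0^1(\Omega)$ and $u_N^*\in H^1(\Omega)$ are defined by $Q(u^*,v)=\langle f,v\rangle$ for all $v$ in the respective space. They exist and are unique by the Lax--Milgram theorem, and $\|u^*\|_{H^1}\le\|f\|_2/\lambda$.

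\subsection{Barron Spaces on the Unit Hypercube}
\begin{definition}[Spectral and Representational Barron Norms]\hfill
\begin{enumerate}[(1)]
\item For $s\ge0$, the \emph{spectral Barron norm} of order $s$ is
\[
\|g\|_{\B^s}=\inf\Big\{\int_{\R^d}(1+|w|)^s\dd|\vartheta|(w):\ g=\int_{\R^d}e_w\dd\vartheta(w)\ \text{on }\Omega\Big\},
\]
where $\vartheta$ ranges over finite complex measures.
\item For a Lipschitz function $\sigma\colon\R\to\R$, the \emph{representational Barron norm} is
\[
\|g\|_{\mathcal R_\sigma}=\inf\Big\{\mathbb E\big[|a|(1+|w|_1+|b|)\big]:\ g(x)=\mathbb E\big[a\,\sigma(w\cdot x+b)\big]\ \text{on }\Omega\Big\},
\]
where the infimum is over probability distributions of $(a,w,b)\in\R\times\R^d\times\R$.
\end{enumerate}
\end{definition}

For $\sigma=\ReLU$, the term $1$ can be scaled away and $\mathcal R_\sigma$ is the Barron space of~\cite{EMW22}. The norms $\|\cdot\|_{\B^s}$ increase with $s$, dominate the supremum norm, and are submultiplicative. Embeddings of the following kind are known~\cite{Wu23}; a short proof is in Appendix~\ref{app:embed}.

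\begin{proposition}\label{prop:embed}
We have $\|g\|_{\B^{1/4}}\le C_\sigma\|g\|_{\mathcal R_\sigma}$, where $C_\sigma$ depends only on $\sigma$.
\end{proposition}

\subsection{Main Approximation Results}
A single hypothesis serves for both boundary conditions.

\begin{assumption}[Barron Data]\label{A2}
There are $s>0$ and $\ell\ge1$ such that
\[
\max_{i,j}\|A_{ij}\|_{\B^s}\le\ell,\qquad \|c\|_{\B^s}\le\ell,\qquad \|f\|_{\B^0}\le\ell.
\]
\end{assumption}

For $0<\varepsilon<1/2$, define
\begin{equation}\label{eq:M}
M_D=\big(\ell\min\{d,\varepsilon^{-1}\}\big)^{C\log(\ell/\varepsilon)},\qquad M_N=(\ell d)^{C\log(\ell/\varepsilon)},
\end{equation}
where $C$ is a sufficiently large constant that depends only on $s$, $\lambda$ and $\Lambda$.

\begin{theorem}[Main Result 1]\label{thm:cos}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $\bullet\in\{D,N\}$, and let $0<\varepsilon<1/2$. There is a network
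\[
N_k(x)=\frac1k\sum_{i=1}^ka_i\cos(w_i\cdot x+b_i),\qquad k\le M_\bullet,\qquad |a_i|(1+|w_i|^2)\le M_\bullet,
\]
such that $\|N_k-u_\bullet^*\|_{H^1(\Omega)}\le\varepsilon$.
\end{theorem}

\begin{theorem}[Main Result 2]\label{thm:relu}
Under the same hypotheses, there is a network
\begin{equation}\label{eq:relu}
R_k(x)=\gamma+\sum_{i=1}^ka_i\ReLU(w_i\cdot x+b_i),\qquad |w_i|=1,\qquad |b_i|\le\sqrt d,
\end{equation}
with $k\le M_\bullet$ and $|\gamma|+\sum_i|a_i|\le M_\bullet$, such that $\|R_k-u_\bullet^*\|_{H^1(\Omega)}\le\varepsilon$.
\end{theorem}

\begin{remark}[Representational Data]
By Proposition~\ref{prop:embed}, both theorems apply with $s=1/4$ whenever $A_{ij}$, $c$ and $f$ have bounded $\mathcal R_\sigma$ norms. This answers the question in the introduction.
\end{remark}

These results compare with~\cite[Theorems~2.7 and~2.9]{CH25} as follows.
\begin{enumerate}[(1)]
\item The hypotheses there imply Assumption~\ref{A2} with $s=1$, as one sees by expanding sines and cosines into exponentials. They also force $A_{ij}$, for $i\ne j$, to vanish on the faces normal to the $i$th and $j$th axes, and force $A_{ii}$ and $c$ to have zero normal derivative. In the Dirichlet case $f$ must vanish on $\partial\Omega$. We impose none of this. Accordingly our frequencies $w_i$, like those of the data, range over $\R^d$ instead of $\pi\Z^d$.
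\item The required orders of $A$ and $c$ drop from $1$ and $2$ to any $s>0$. The coefficients need not be differentiable.
\item Our Dirichlet bound is uniform in $d$, for a class whose solutions need not be exponentially small. A product of $d$ sines has $L^2$ norm $2^{-d/2}$, so the Dirichlet solutions covered by~\cite{CH25} have $H^1$ norm $O(2^{-d/2})$.
\end{enumerate}

The exponent $|\log\varepsilon|$ cannot be lowered in our setting.

\begin{theorem}[Main Result 3]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $A=\Id$ and $c=1$, and consider either
\begin{enumerate}[(1)]
\item the Neumann problem, with $C_0\le|\log\varepsilon|\le\sqrt d$ and a suitable $f$ satisfying $\|f\|_{\B^0}\le1$; or
\item the Dirichlet problem, with $C_0\log d\le|\log\varepsilon|\le\sqrt d$ and $f=1$.
\end{enumerate}
Then every cosine network within $\varepsilon$ of $u^*$ in $L^2(\Omega)$ has width at least $d^{|\log\varepsilon|/C_0}$, whatever its parameters. Every network \eqref{eq:relu} of this accuracy has $|\gamma|+\sum_i|a_i|\ge d^{|\log\varepsilon|/C_0}$.
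\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $d=\lfloor\varepsilon^{-1/C_0}\rfloor$ in (2) shows that the worst-case cosine width for the Dirichlet problem, over all dimensions, is $\exp(\Theta(|\log\varepsilon|^2))$ as $\varepsilon\to0$.

\section{Proof of the Main Results}\label{sec:proof}
We follow the outline in Section~\ref{sec:contrib}. Assumptions~\ref{A1} and~\ref{A2} are in force, and we may suppose $s\le1/8$. The letter $C$ denotes constants that depend only on $s,\lambda,\Lambda$ and may change from line to line. In the one-dimensional lemmas they are absolute.

\subsection{Step 1: Sobolev Gradient Descent in Adapted Inner Products}
\subsubsection{Iterative Schemes}
On $I=(0,1)$, write
\[
y=x-\tfrac12,\qquad [u]=u(1)-u(0),\qquad \slope(u)=12\int_Iyu.
\]
Thus $\slope(u)$ is the slope of the best affine approximation to $u$. We use forms of three \emph{types}:
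\begin{align*}
a_\tD(u,v)&=\int_I(u'\bar v'+u\bar v)&&\text{on }H_0^1(I),\\
a_\tN(u,v)&=\int_I(u'\bar v'+u\bar v)&&\text{on }H^1(I),\\
a_\tK(u,v)&=\int_Iu'\bar v'-[u]\overline{[v]}+\slope(u)\overline{\slope(v)}&&\text{on }H^1(I).
\end{align*}
Let $n=\|u'-[u]\|_2$. Then $\|u'\|_2^2=n^2+|[u]|^2$ and $a_\tK(u,u)=n^2+|\slope(u)|^2$. Integration by parts gives $\slope(u)-[u]=\int_I(6x(1-x)-1)(u'-[u])$, which has modulus at most $n/\sqrt5$. Hence
\begin{equation}\label{eq:equiv}
\tfrac12\|u'\|_2^2\le a_\tK(u,u)\le2\|u'\|_2^2.
\end{equation}

A \emph{configuration} consists of a type for each of the $d$ coordinates and a number $\mu_0\ge1$. Let $J$ be the set of coordinates of type $\tD$. Let $V_J\subset H^1(\Omega)$ consist of the functions that vanish on the faces $x_j\in\{0,1\}$, $j\in J$. On $V_J$ we use the inner product
\[
\mathfrak b(u,v)=\mu_0\langle u,v\rangle+\sum_{j=1}^da_j(u,v),
\]
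where $a_j$ is the form chosen for $x_j$, integrated over the other variables. Define $P\colon V_J^*\to V_J$ by $\mathfrak b(Pg,v)=\langle g,v\rangle$. For $g\in L^2$, let $\partial_j^*g$ be the functional $v\mapsto\langle g,\partial_jv\rangle$, and set $\partial_0=\partial_0^*=\Id$. The form $Q$ corresponds to the operator
\begin{equation}\label{eq:L}
\cL u=\sum_{i,j=1}^d\partial_i^*(A_{ij}\partial_ju)+cu.
\end{equation}
Fix $\alpha=1/(2\Lambda)$ and $\beta=1-\lambda/(4\Lambda)$.

\begin{itemize}
\item \textbf{Scheme for the Neumann problem.} Give every coordinate the type $\tK$, take $\mu_0=1$, and set
\begin{equation}\label{eq:schemeN}
u_0=0,\qquad u_{n+1}=u_n-\alpha P(\cL u_n-f).
\end{equation}
\item \textbf{Scheme for the Dirichlet problem.} Fix integers $m,T\ge1$, and put $\mu=\max\{2d,d^2/m\}\le d^2$. For $J\subset\{1,\dots,d\}$, use type $\tD$ on $J$, type $\tN$ elsewhere, and $\mu_0=\mu-d$. Then $\mathfrak b(v,v)=\|\nabla v\|_2^2+\mu\|v\|_2^2$. With $E=\Id-\alpha P(\cL+\mu)$ acting on $V_J$, set
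\begin{equation}\label{eq:schemeD}
u^J=\sum_{k=0}^{m-1}\alpha^{k+1}\sum_{n_0+\dots+n_k\le T}E^{n_k}(\mu P)\cdots E^{n_1}(\mu P)E^{n_0}Pf.
\end{equation}
This sum has at most $2^{T+m+1}$ terms, each with at most $T+m$ operator factors.
\end{itemize}

\subsubsection{Convergence Analysis}
\begin{theorem}\label{thm:step1}\hfill
\begin{enumerate}[(1)]
\item The iterates \eqref{eq:schemeN} satisfy $\|u_T-u_N^*\|_{H^1}\le C\ell\beta^T$.
\item For every $m\ge1$ there are integers $T,r\le Cm$ and real numbers $\gamma_J$ such that
\[
\Big\|u_D^*-\sum_{|J|\le r}\gamma_Ju^J\Big\|_2\le C\ell e^{-m/C},\qquad \sum_{|J|\le r}|\gamma_J|\le(1+2d)^r.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By \eqref{eq:equiv}, $\frac\lambda2\mathfrak b\le Q\le2\Lambda\mathfrak b$. So $\Id-\alpha P\cL$ is self-adjoint for $\mathfrak b$, with spectrum in $[0,\beta]$. Since $u_T-u_N^*=-(\Id-\alpha P\cL)^Tu_N^*$, the claim follows.

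\medskip\noindent(2) \textbf{Adding a mass term.}
Let $h=d/\mu=\min\{1/2,m/d\}$. Let $N(x)$ count the coordinates of $x$ that are within $h$ of $\{0,1\}$, and let $Z=\{N<dh\}$. Under Lebesgue measure, $N$ is binomial with mean $2dh$. If $h=1/2$, then $Z$ is a null set. Otherwise Chernoff's bound gives $|Z|\le e^{-dh/4}=e^{-m/4}$.

For $v\in H_0^1(\Omega)$, the Poincar\'e inequality on intervals of length $h$ gives $\int N|v|^2\le h^2\|\nabla v\|_2^2$. Therefore, if $v$ is bounded,
\begin{equation}\label{eq:poinc}
\|v\|_2^2\le e^{-m/4}\|v\|_\infty^2+\mu^{-1}\|\nabla v\|_2^2.
\end{equation}
Let $G=(\cL+\mu)^{-1}$ with Dirichlet conditions on all faces, and let $v_k=(\mu G)^ku_D^*$. Iterating the identity $u_D^*=Gf+\mu Gu_D^*$ gives
\begin{equation}\label{eq:resolvent}
u_D^*=\sum_{k=0}^{m-1}(\mu G)^kGf+v_m.
\end{equation}
By the weak maximum principle, $\|v_k\|_\infty\le\ell/\lambda$. Testing $(\cL+\mu)v_{k+1}=\mu v_k$ with $v_{k+1}$ yields $\|v_{k+1}\|_2^2+2\mu^{-1}Q(v_{k+1})\le\|v_k\|_2^2$. By \eqref{eq:poinc},
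\[
(1+2\lambda)\|v_{k+1}\|_2^2\le\|v_k\|_2^2+2\lambda e^{-m/4}(\ell/\lambda)^2.
\]
Hence $\|v_m\|_2^2\le\big((1+2\lambda)^{-m}+e^{-m/4}\big)(\ell/\lambda)^2$.

\medskip\noindent\textbf{Truncating the series.}
Take $J=J_0\coloneqq\{1,\dots,d\}$. In the norm of $\mathfrak b$ we have $\|E\|\le\beta$, $\|\mu P\|\le1$ and $\|Pf\|\le\ell$. Also $G=\alpha\sum_{n\ge0}E^nP$. Insert this series in \eqref{eq:resolvent}. The terms that are missing from \eqref{eq:schemeD} have total norm at most
\[
\ell\sum_{k<m}\ \sum_{n_0+\dots+n_k>T}\beta^{n_0+\dots+n_k}\le\ell m\beta^{T/2}(1-\sqrt\beta)^{-m}.
\]
Choose $T\le Cm$ so that this is at most $\ell e^{-m}$. Then $\|u_D^*-u^{J_0}\|_2\le C\ell e^{-m/C}$.

\medskip\noindent\textbf{Unfolding the cube.}
Identify the torus $\mathbb T=(\R/2\Z)^d$ with $(-1,1)^d$. Put $x^+=(|x_1|,\dots,|x_d|)$ and $\Sigma(x)=\operatorname{diag}(\sgn x_j)$. Extend the data by
\[
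\tilde A(x)=\Sigma(x)A(x^+)\Sigma(x),\qquad\tilde c(x)=c(x^+),\qquad\tilde f(x)=f(x^+).
\]
The extended coefficients may be discontinuous, but they have the same ellipticity bounds. Let $\tilde P=(\mu-\Delta)^{-1}$ on $\mathbb T$, and define $\tilde E$ from the extended coefficients. Let $\mathcal T$ be the operator applied to $f$ in \eqref{eq:schemeD}, with $\tilde P,\tilde E$ in place of $P,E$.

Let $\chi_J=\prod_{j\in J}\sgn x_j$. The map $v\mapsto\chi_Jv(x^+)$ identifies $V_J$ with the functions in $H^1(\mathbb T)$ that are odd in the coordinates of $J$ and even in the others. It multiplies all the forms by $2^d$. Since $\tilde P$ and $\tilde E$ commute with the coordinate reflections,
\begin{equation}\label{eq:unfold}
u^J=\mathcal T(\chi_J\tilde f)\big|_\Omega\qquad\text{for every }J.
\end{equation}

Set $\psi=\frac12\sqrt\mu\,\dist(\cdot,\Omega)$ on $\mathbb T$, and $\|v\|_\psi^2=\int_{\mathbb T}e^{-2\psi}(|\nabla v|^2+\mu|v|^2)$. Suppose that $v=\tilde P(g_0+\sum_{j\ge1}\partial_j^*g_j)$. Test this equation with $e^{-2\psi}v$. Since $2|\nabla\psi||v||\nabla v|\le\frac12(|\nabla v|^2+\mu|v|^2)$, we obtain
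\[
\|v\|_\psi\le C\mu^{-1/2}\|e^{-\psi}g_0\|_{L^2(\mathbb T)}+C\|e^{-\psi}(g_1,\dots,g_d)\|_{L^2(\mathbb T)}.
\]
Thus $\tilde E$ and $\mu\tilde P$ have norm at most $C$ for $\|\cdot\|_\psi$. As $T\le Cm$ and $\psi=0$ on $\Omega$,
\begin{equation}\label{eq:weighted}
\|\mathcal Tg\|_{L^2(\Omega)}\le C^m\|e^{-\psi}g\|_{L^2(\mathbb T)}.
\end{equation}

\medskip\noindent\textbf{Removing most Dirichlet conditions.}
Expand $\chi_{J_0}=\sum_{S\subset J_0}\prod_{j\in S}(\sgn x_j-1)$, and keep the terms with $|S|\le r$. Their sum has the form $\sum_{|J|\le r}\gamma_J\chi_J$, where
\[
\sum_J|\gamma_J|\le\sum_{k\le r}\binom dk2^k\le(1+2d)^r.
\]
Call the remainder $\chi$. Consider an orthant whose negative coordinates form a set $S$ of size $n$. There $\chi=0$ if $n\le r$, and $|\chi|\le3^n$ in any case. Moreover $2\psi\ge\sqrt{\mu/n}\sum_{j\in S}\dist(x_j,\Z)$, so the integral of $e^{-2\psi}$ over the orthant is at most $(2\sqrt{n/\mu})^n$. Using $\binom dn\le(ed/n)^n$ and $\mu\ge d^2/m$, we find
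\[
\|e^{-\psi}\chi\|_{L^2(\mathbb T)}^2\le\sum_{n>r}\binom dn\big(18\sqrt{n/\mu}\big)^n\le\sum_{n>r}\big(18e\sqrt{m/n}\big)^n\le e^{-2r},
\]
provided $r\ge(18e^3)^2m$. By \eqref{eq:unfold} and \eqref{eq:weighted}, $\|u^{J_0}-\sum\gamma_Ju^J\|_2\le C^m\ell e^{-r}$. Take $r$ to be a large enough multiple of $m$.
\end{proof}

\subsection{Step 2: Barron Norm Estimates}
This subsection proves the following theorem.

\begin{theorem}\label{thm:step2}
Let $0<\delta<1$.
\begin{enumerate}[(1)]
\item For $T\ge1$ there is $g$ with $\|u_T-g\|_2\le\delta$ and $\|g\|_{\B^0}\le(d\ell)^{CT}\delta^{-C}$.
\item For $m,T,r$ as in Theorem~\ref{thm:step1}(2) and $|J|\le r$, there is $g$ with $\|u^J-g\|_2\le\delta$ and $\|g\|_{\B^0}\le(d\ell)^{Cm}\delta^{-C}$.
\end{enumerate}
\end{theorem}

\subsubsection{One-Dimensional Flows}
For $g\in L^2(I)$, let $\hat g(\xi)=\int_Ige^{-i\xi x}\dd x$ and
\[
\|g\|_X=\Big(\frac1{2\pi}\int_\R|\hat g(\xi)|^{4/3}\dd\xi\Big)^{3/4}.
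\]
Multiplication by $e_w$ preserves this norm, and the norm is finite for $g\in C^1[0,1]$. The Hausdorff--Young inequality gives $\|g\|_2\le\|g\|_4\le\|g\|_X$. Derivatives are always taken inside $I$.

Fix a type, with form $a$, and let $S_t$ be the associated self-adjoint contraction semigroup on $L^2(I)$. It extends to the dual of the form domain. A \emph{word} is a finite, possibly empty, product of operators $S_t$ and multiplications by plane waves $e_w$. We view the action of a word as a trajectory $g(t)$, $0\le t\le t_*$, that follows the semigroup and is multiplied by a plane wave at finitely many \emph{jump times}. The next two lemmas are proved in Appendix~\ref{app:1d}.

\begin{lemma}\label{lem:smooth}
Let $t>0$, $\tau=\min\{1,\sqrt t\}$, $k\in\{0,1,2\}$ and $0<h\le1$. For each type,
\begin{align*}
\|\partial^kS_tg\|_X&\le C\tau^{-k}\|g\|_X,\\
\|\partial^kS_t\partial^*g\|_X&\le C\tau^{-k-1}\min\{1,(\tau/h)^{1/4}\}\big(\|g\|_X+h\|g'\|_X\big).
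\end{align*}
\end{lemma}

\begin{lemma}\label{lem:words}
For each type, every word $U$ satisfies $\|Ug\|_X\le C\|g\|_X$. The constant does not depend on the word.
\end{lemma}

For $\|g\|_2\le1$, define the lost mass and the squared distance to the plane waves by
\[
D(g)=1-\|g\|_2^2,\qquad F(g)=\min_{\zeta\in\mathbb C,\ W\in\R}\|g-\zeta e^{iWy}\|_2^2.
\]
The minimum exists because $\hat g$ is continuous and vanishes at infinity. If $v=\zeta e^{iWy}$ is a minimizer and $\eta=g-v$, then varying $\zeta$ and $W$ gives
\begin{equation}\label{eq:orth}
\langle e^{iWy},\eta\rangle=0,\qquad \re\langle iyv,\eta\rangle=0,\qquad |\zeta|^2=1-D(g)-F(g).
\end{equation}
The forms $a_\tN$ and $a_\tK$ were chosen so that the exponent in the next lemma exceeds $1$.

\begin{lemma}[Stability of Plane Waves]\label{lem:stable}
If $U$ is a word of type $\tN$ or $\tK$, then $F(U1)\le CD(U1)^{4/3}$.
\end{lemma}

\begin{proof}
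Follow the trajectory with $g(0)=1$. The functions $D$ and $F$ start at $0$ and are unchanged at the jumps. They are continuous in $t$ and locally Lipschitz between jumps. At a time between jumps, choose $v,\eta$ as above, and put
\[
p=a(g,g)^{1/2},\qquad q=a(\eta,\eta)^{1/2}.
\]
Then $D'=2p^2$. With $v$ held fixed, $\|g(t)-v\|_2^2$ touches $F$ from above at this time. So, almost everywhere,
\begin{equation}\label{eq:Fprime}
F'=-2\re a(g,\eta)=-2q^2-2\re a(v,\eta).
\end{equation}
Suppose that $D,F\le\epsilon_0$, for a small absolute constant $\epsilon_0\le1/4$. Then $1/2\le|\zeta|\le1$, and so $|W|\le2\|v'\|_2\le C(p+q)$. Constants are plane waves, so $\|\eta\|_2\le\|g-\int g\|_2\le Cp$. The inequality $\|\eta\|_\infty^2\le\|\eta\|_2^2+2\|\eta\|_2\|\eta'\|_2$ now gives
\begin{equation}\label{eq:etainf}
\|\eta\|_\infty\le CF^{1/4}(p+q)^{1/2}.
\end{equation}
We claim that
\begin{equation}\label{eq:cross}
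|\re a(v,\eta)|\le C(p+q)^{3/2}\|\eta\|_\infty.
\end{equation}

\noindent\textbf{Type $\tN$.} Integration by parts and \eqref{eq:orth} give $a(v,\eta)=[v'\bar\eta]$, of modulus at most $2|W|\|\eta\|_\infty$. Since $p\ge\|g\|_2\ge1/2$, the claim follows.

\medskip\noindent\textbf{Type $\tK$.} In the same way,
\[
a(v,\eta)=\big[(v'-[v])\bar\eta\big]+\slope(v)\overline{\slope(\eta)}.
\]
For $|W|\ge1$ this is $O(|W|\|\eta\|_\infty)$. For $|W|\le1$ we have $v'-[v]=O(W^2)$ and $\slope(v)=i\zeta W+O(W^2)$. The only term of first order in $W$ is controlled by the second identity in \eqref{eq:orth}:
\[
\re\big(i\zeta W\,\overline{\slope(\eta)}\big)=12W\re\langle iy(\zeta-v),\eta\rangle=O(W^2\|\eta\|_\infty).
\]
In both ranges $|\re a(v,\eta)|\le C|W|^{3/2}\|\eta\|_\infty$, which proves \eqref{eq:cross}.

\medskip
Combining \eqref{eq:Fprime}--\eqref{eq:cross} and taking $\epsilon_0$ small, we get
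\[
F'\le-2q^2+CF^{1/4}(p^2+q^2)\le CF^{1/4}D'.
\]
Hence $F^{3/4}\le CD$ as long as $D,F\le\epsilon_0$. Choose $D_0\le\epsilon_0$ with $(CD_0)^{4/3}<\epsilon_0$. If $D(U1)\le D_0$, then $F$ never reaches $\epsilon_0$, because $D$ is nondecreasing, and the lemma follows. If $D(U1)>D_0$, it follows from $F\le1$.
\end{proof}

\subsubsection{Products of Many Factors}
\begin{lemma}\label{lem:product}
For every $R\ge1$ there is $C_R$, independent of $d$, with the following property. Suppose that each of $g_1,\dots,g_d$ satisfies
\begin{equation}\label{eq:good}
\|g\|_2\le1,\qquad\|g\|_X\le R,\qquad F(g)\le RD(g)^{4/3}.
\end{equation}
Then, for $0<\delta\le1$, the product $\prod_jg_j(x_j)$ is within $\delta$ in $L^2(\Omega)$ of a function of $\B^0$ norm at most $C_R\delta^{-C_R}$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $R$. We find $\varrho,B>1$ such that every $g$ satisfying \eqref{eq:good} has an expansion $g=\sum_{n\ge0}g^{(n)}$ with
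\begin{equation}\label{eq:series}
\Big\|\sum_nz^ng^{(n)}\Big\|_2\le1\quad\text{for }|z|=\varrho,\qquad\qquad\sum_nB^{-n}\|g^{(n)}\|_{\B^0}\le1,
\end{equation}
where the first series converges absolutely in $L^2$.

This suffices. Multiply the $d$ power series, one in each variable $x_j$. Both bounds in \eqref{eq:series} pass to the product series $\sum_nz^nG^{(n)}$. Cauchy's estimate gives $\|G^{(n)}\|_2\le\varrho^{-n}$. So $\sum_{n\le N}G^{(n)}$ approximates the product within $\varrho^{-N}/(\varrho-1)$ and has $\B^0$ norm at most $B^N$.

It remains to construct the expansion. Write $g=v+\eta$ as in \eqref{eq:orth}. If $D=D(g)=0$, then $\eta=0$ and we take $g^{(0)}=v$. Let $D>0$. Since $|\hat\eta|\le1$, we can split $\hat\eta$ over the sets $\{8^{-n-1}<|\hat\eta|\le8^{-n}\}$, $n\ge0$. Let $\tilde\eta_n$ be the inverse Fourier transforms of the pieces, and let $\epsilon_n=\|\tilde\eta_n\|_{L^2(\R)}$. These functions are orthogonal on $\R$, and $\|\eta\|_X\le C$ gives
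\[
\|\tilde\eta_n\|_{\B^0}\le C2^n,\qquad\epsilon_n^2\le C4^{-n},\qquad\sum_n\epsilon_n^2=F(g).
\]
In particular,
\begin{equation}\label{eq:epsn}
\epsilon_n^2\le F(g)^{7/8}(C4^{-n})^{1/8}\le CD^{7/6}2^{-n/4}.
\end{equation}
Restrict $\tilde\eta_n$ to $I$ and project it onto the orthogonal complement of $e^{iWy}$. Call the result $\eta_n$. Then $\sum_n\eta_n=\eta$ and $\|\eta_n\|_{\B^0}\le C2^n$.

Let $k$ be the least positive integer with $2^{-k}\le D$, so that $2^k\le2/D$. Define the $g^{(n)}$ as the coefficients of
\[
g_z=v+\sum_{n\ge0}z^{n+k}\eta_n.
\]
Let $|z|^2=2^{\kappa/6}$ with $0<\kappa\le1$. By convexity, $|z|^{2j}-1\le\kappa2^{j/6}$. Orthogonality, \eqref{eq:orth} and \eqref{eq:epsn} give
\[
\|g_z\|_2^2\le1-D+\sum_n\big(|z|^{2(n+k)}-1\big)\epsilon_n^2\le1-D+C\kappa2^{k/6}D^{7/6}\le1-D+C\kappa D.
\]
This is at most $1$ for a small $\kappa$, which fixes $\varrho$. Finally, for $B\ge4$,
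\[
|\zeta|+\sum_nB^{-n-k}\|\eta_n\|_{\B^0}\le1-\frac D2+CB^{-k}\le1-\frac D2+\frac{2C}BD.
\]
This is at most $1$ for large $B$.
\end{proof}

\subsubsection{Norm Growth Along the Iteration}
Fix a configuration. An \emph{admissible factor} for a coordinate is a function $Ug$, where $U$ is a word of that coordinate's type and either
\[
\|g\|_X\le\tfrac12,\qquad\text{or}\qquad g=1\text{ and the type is not }\tD.
\]
In the first case $D(Ug)\ge3/4$. By Lemmas~\ref{lem:smooth}--\ref{lem:stable}, there is an absolute constant $R\ge1$ such that every admissible factor $g$ satisfies \eqref{eq:good} and
\begin{equation}\label{eq:R}
\|(S_tg)'\|_X\le R/\min\{1,\sqrt t\}\qquad\text{for all }t>0.
\end{equation}
An \emph{atom} is a product $\prod_jg_j(x_j)$ of admissible factors. It has \emph{scale} $h\in(0,1]$ if $\|g_j'\|_X\le R/h$ for every $j$. Let $\|\cdot\|_Y$ be the norm whose unit ball is the closed absolutely convex hull, in $L^2(\Omega)$, of
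\[
\{h^s\Phi:\ 0<h\le1,\ \Phi\text{ is an atom of scale }h\}.
\]
Because this ball is closed and convex, the triangle inequality holds for $L^2$-valued integrals. For the same reason, an operator that is bounded on $L^2$ needs to be estimated only on atoms.

\begin{proposition}\label{prop:Y}
For every configuration and all $0\le i,j\le d$:
\begin{enumerate}[(1)]
\item $\|\varphi v\|_Y\le\|\varphi\|_{\B^s}\|v\|_Y$;
\item $\|\partial_iP\partial_j^*v\|_Y\le C\|v\|_Y$;
\item $\|\partial_iPf\|_Y\le C^{|J|+1}\|f\|_{\B^0}$;
\item if $\|v\|_Y\le M$ and $0<\delta\le M$, there is $g$ with $\|v-g\|_2\le\delta$ and $\|g\|_{\B^0}\le CM(M/\delta)^C$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Multiplication by $e_w$ takes an atom of scale $h$ to one of scale $h/(1+|w|)$. So it has norm at most $(1+|w|)^s$ on $Y$. Integrate over a representation of $\varphi$.

\medskip\noindent(2) Let $\mathbf S_t$ be the tensor product of the $d$ semigroups. Expansion in products of eigenfunctions shows that
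\[
P=\int_0^\infty e^{-\mu_0t}\,\mathbf S_t\dd t,
\]
as an improper integral that converges strongly from $V_J^*$ to $V_J$. Let $\Phi=\prod_kg_k$ be an atom of scale $h$, and put $\tau=\min\{1,\sqrt t\}$. The function $\partial_i\mathbf S_t\partial_j^*\Phi$ is again a product. For $k\notin\{i,j\}$ its factor is $S_tg_k$, which is admissible and obeys \eqref{eq:R}.

At most two factors remain. Any function $\phi$ with $\|\phi\|_X+\tau\|\phi'\|_X\le B$ is $2B$ times an admissible factor whose derivative has norm at most $R/\tau$. By Lemma~\ref{lem:smooth}, $\partial_i\mathbf S_t\partial_j^*\Phi$ is therefore an atom of scale $\tau$ times a scalar of size at most
\[
C\tau^{-1}\quad\text{if }j=0,\qquad\qquad C\tau^{-2}\min\{1,(\tau/h)^{1/4}\}\quad\text{if }j\ge1.
\]
The first bound is no larger than the second. Since $0<s\le1/8$,
\[
\|\partial_iP\partial_j^*\Phi\|_Y\le C\int_0^\infty e^{-t}\tau^{-2-s}\min\{1,(\tau/h)^{1/4}\}\dd t\le Ch^{-s}.
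\]
As $\partial_iP\partial_j^*$ is bounded on $L^2$, this proves (2).

\medskip\noindent(3) The bound for $j=0$ did not use the scale of $\Phi$. Hence $\|\partial_iP\Phi\|_Y\le C\int_0^\infty e^{-t}\tau^{-1-s}\dd t\le C$ for every atom. Each $e_w$ is $(2\|1\|_X)^{|J|}$ times an atom. Integrate over a representation of $f$.

\medskip\noindent(4) Approximate $v/M$ within $\delta/(2M)$ by a finite absolutely convex combination of atoms. Apply Lemma~\ref{lem:product} to each atom with accuracy $\delta/(2M)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:step2}}]
Consider the quantity $\max_{0\le i\le d}\|\partial_iv\|_Y$. By \eqref{eq:L}, Proposition~\ref{prop:Y}(1)--(2) and $\mu\le d^2$, each of the operators $\Id-\alpha P\cL$, $E$ and $\mu P$ increases it by a factor of at most $Cd^2\ell$. For $v=Pf$ it is at most $C^{|J|+1}\ell$. Now use $u_T=\alpha\sum_{n<T}(\Id-\alpha P\cL)^nPf$ and \eqref{eq:schemeD}. In the respective configurations we obtain
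\[
\|u_T\|_Y\le(d\ell)^{CT},\qquad\|u^J\|_Y\le(d\ell)^{Cm}\quad\text{for }|J|\le r.
\]
Proposition~\ref{prop:Y}(4) completes the proof.
\end{proof}

\subsection{Step 3: Neural Network Approximation}
We still have to pass from $L^2$ to $H^1$ and from $\B^0$ to $\B^2$. Fix a probability density in $C_c^\infty(I)$, and let $\rho$ be its $d$-fold product. For $0<h\le1/(2d)$, define
\[
\Pi_hv(x)=\int_\Omega v\big((1-h)x+hz\big)\rho(z)\dd z.
\]
This operator uses only the values of $v$ inside $\Omega$.

\begin{lemma}\label{lem:Pi}
We have
\[
\|\Pi_hv\|_{H^1}\le2\|v\|_{H^1},\qquad\|\Pi_hv\|_{H^1}\le Cdh^{-1}\|v\|_2,\qquad\|\Pi_hv\|_{\B^2}\le Cdh^{-2}\|v\|_{\B^0}.
\]
For both boundary conditions, $\|\Pi_hu^*-u^*\|_{H^1}^2\le Cd^2\ell^3h^s$.
\end{lemma}

\begin{proof}
For $z\in\Omega$, the map $\phi(x)=(1-h)x+hz$ sends $\Omega$ into itself, with Jacobian $(1-h)^d\ge1/2$. This gives the first bound. The second follows by moving each derivative onto $\rho$. For the third, note that $\Pi_he_w=\kappa(w)e_{(1-h)w}$, where $|\kappa(w)|\le1$ and $w_j^2|\kappa(w)|\le Ch^{-2}$ for every $j$.

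For the last bound, write $u=u^*$. It is enough to estimate $u\circ\phi-u$ uniformly in $z$. Differentiation in $h$ shows that
\begin{equation}\label{eq:shift}
\|v\circ\phi-v\|_2\le2\sqrt d\,h\|\nabla v\|_2\qquad\text{for }v\in H^1(\Omega).
\end{equation}
In the Neumann case, let $v=u\circ\phi$. In the Dirichlet case, let $v=u\circ\phi^{-1}$ on $\phi(\Omega)$ and $v=0$ elsewhere, so that $v\in H_0^1(\Omega)$ and $v\circ\phi=u$. In both cases \eqref{eq:shift} gives $\|v-u\|_2\le C\sqrt d\,h\ell$.

The functions $A_{ij}$ and $c$ are $s$-H\"older with constant $2\ell$. So $A\circ\phi-A$, in operator norm, and $c\circ\phi-c$ are bounded by $2d^2\ell h^s$. A change of variables, with $(1-h)^{-d}\le1+2dh$, gives $Q(v)\le(1+Cd^2\ell h^s)Q(u)$. By the weak formulation and $Q(u)\le C\ell^2$,
\[
Q(v-u)=Q(v)-Q(u)-2\langle f,v-u\rangle\le Cd^2\ell^3h^s.
\]
This settles the Neumann case. In the Dirichlet case, use $u\circ\phi-u=(u-v)\circ\phi$.
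\end{proof}

\begin{theorem}\label{thm:step3}
For $\bullet\in\{D,N\}$ and $0<\varepsilon<1/2$, there is a real function $g$ with $\|g-u_\bullet^*\|_{H^1}\le\varepsilon/2$ and $d\,\|g\|_{\B^2}\le M_\bullet$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Pi}, we can choose first $h$ and then $\delta$, both of the form $(\varepsilon/(d\ell))^C$, so that
\[
\|\Pi_hu^*-u^*\|_{H^1}\le\varepsilon/6,\qquad\text{and}\qquad\|\Pi_hv\|_{H^1}\le\varepsilon/6\quad\text{whenever }\|v\|_2\le2\delta.
\]

\noindent\textbf{The Neumann problem.} By Theorem~\ref{thm:step1}, some $T\le C\log(\ell/\varepsilon)$ gives $\|u_T-u_N^*\|_{H^1}\le\varepsilon/12$. Let $g_0$ approximate $u_T$ within $\delta$ as in Theorem~\ref{thm:step2}. Each term on the right of
\[
\Pi_hg_0-u_N^*=\Pi_h(g_0-u_T)+\Pi_h(u_T-u_N^*)+(\Pi_hu_N^*-u_N^*)
\]
has $H^1$ norm at most $\varepsilon/6$. The function $g=\re\Pi_hg_0$ satisfies $d\|g\|_{\B^2}\le(d\ell)^{CT}(d\ell/\varepsilon)^C\le M_N$.

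\medskip\noindent\textbf{The Dirichlet problem.} Let $\omega(x)=\dist(x,\partial\Omega)$. Hardy's inequality in each coordinate gives $\|u_D^*/\omega\|_2\le2\|\nabla u_D^*\|_2$. Also $\|\omega\|_2^2=\int_0^{1/2}2t(1-2t)^d\dd t\le d^{-2}$. Therefore
\[
\lambda\|u_D^*\|_{H^1}^2\le\ell\|u_D^*\|_1\le\frac{2\ell}d\|u_D^*\|_{H^1}.
\]
If $d\ge4\ell/(\lambda\varepsilon)$, we may take $g=0$. Otherwise $d\le(\ell/\varepsilon)^C$, so some $m\le C\log(\ell/\varepsilon)$ makes the error in Theorem~\ref{thm:step1}(2) at most $\delta$. Approximate each $u^J$ within $\delta(1+2d)^{-r}$ by Theorem~\ref{thm:step2}, and sum with the weights $\gamma_J$. This gives $g_0$ with
\[
\|g_0-u_D^*\|_2\le2\delta,\qquad\|g_0\|_{\B^0}\le(d\ell)^{Cm}\delta^{-C}.
\]
Then $g=\re\Pi_hg_0$ has the required accuracy, and $d\|g\|_{\B^2}\le(d\ell)^{C\log(\ell/\varepsilon)}$. Since $d\le(\ell/\varepsilon)^C$, this is at most $M_D$.
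\end{proof}

We finish with Maurey's sampling argument~\cite{Pis81,Bar93}. If $g$ is the mean of a random element of a Hilbert space whose norm is at most $Z$, then the average of $k$ independent samples has mean square error at most $Z^2/k$. Some realization is therefore within $Z/\sqrt k$ of $g$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cos}}]
Take $g$ from Theorem~\ref{thm:step3}; we may assume $g\ne0$. Choose a representing measure $\vartheta$ with $Z\coloneqq\int(1+|w|)^2\dd|\vartheta|\le2\|g\|_{\B^2}$. Taking real parts gives
\begin{equation}\label{eq:mean}
g(x)=\mathbb E\Big[\frac Z{(1+|w|)^2}\cos\big(w\cdot x+b(w)\big)\Big],
\end{equation}
where $w$ has law $(1+|w|)^2|\vartheta|/Z$ and $b(w)$ is the phase of $\vartheta$. Each sample has $H^1$ norm at most $Z$. Take $k=\lceil4Z^2/\varepsilon^2\rceil$ and enlarge the constant in \eqref{eq:M}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:relu}}]
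We use Taylor's formula as in~\cite{KB18}. For $\varphi(z)=\cos(|w|z+b)$ and $|z|\le\sqrt d$,
\[
\varphi(z)=\varphi(-\sqrt d)+\varphi'(-\sqrt d)\ReLU(z+\sqrt d)+\int_{-\sqrt d}^{\sqrt d}\varphi''(t)\ReLU(z-t)\dd t.
\]
For $w\ne0$, insert this in \eqref{eq:mean} with $z=w\cdot x/|w|$. Then $g$ is a constant of size at most $Z$ plus a signed mixture of the neurons in \eqref{eq:relu}, of total mass at most $2\sqrt dZ$. Each neuron has $H^1$ norm at most $\sqrt{4d+1}$. Sampling $k$ neurons preserves the mass and gives error at most $5dZ/\sqrt k$. Take $k=\lceil100d^2Z^2/\varepsilon^2\rceil$ and enlarge the constant in \eqref{eq:M}.
\end{proof}

\section{Conclusion and Future Directions}
On the unit hypercube, the width bound $d^{C|\log\varepsilon|}$ needs no compatibility between the data and the boundary. It holds for spectral Barron data of every positive order and for representational Barron data. In this generality the boundary alone forces the exponent $|\log\varepsilon|$, even when the coefficients are constant.

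Some questions remain. Our proof uses the product structure of the cube, so the second question of~\cite{CH25}, on general domains, is not settled here. The lower bounds cover $|\log\varepsilon|\le\sqrt d$, and for ReLU networks they concern the coefficients and not the width. Finally, we do not know whether the upper bounds persist for coefficients in $\B^0$.

\appendix
\section{Omitted Proofs}\label{sec:app}

\subsection{Proof of Proposition~\ref{prop:embed}}\label{app:embed}
For $\varphi\in H^1(\R)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:H1B}
\int_\R(1+|\xi|)^{1/4}|\hat\varphi(\xi)|\dd\xi\le C\|\varphi\|_{H^1(\R)}.
\end{equation}
Let $w\ne0$ and $v=w/|w|_1$. On $\Omega$ we have $\sigma(w\cdot x+b)=\varphi(v\cdot x)$, where $\varphi(z)$ is $\sigma(|w|_1z+b)$ times a fixed cutoff equal to $1$ on $[-1,1]$. Here $\|\varphi\|_{H^1}\le C_\sigma(1+|w|_1+|b|)$ and $|v|\le1$. Fourier inversion and \eqref{eq:H1B} bound the $\B^{1/4}$ norm of the neuron by $C_\sigma(1+|w|_1+|b|)$. The same bound is clear for $w=0$. Average over $(a,w,b)$.\qed

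\subsection{Proofs of Lemmas~\ref{lem:smooth} and~\ref{lem:words}}\label{app:1d}
The operators of types $\tD$ and $\tN$ are $-u''+u$ with the usual boundary conditions. Integration by parts shows that the operator of type $\tK$ is
\begin{equation}\label{eq:Kop}
u\longmapsto-u''+12\slope(u)\,y,\qquad u'(0)=u'(1)=[u].
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:smooth}}]
Each operator has an orthonormal basis of real eigenfunctions $\phi_n$, with eigenvalues $\lambda_n$. The operator \eqref{eq:Kop} has the eigenfunctions $1$ and $y$, and commutes with $y\mapsto-y$. Its other eigenfunctions can be taken orthogonal to $y$ and either even or odd. They are thus multiples of $\cos(\omega y)$ with $\omega\in2\pi\mathbb N$, or of $\sin(\omega y)$ with $\tan(\omega/2)=\omega/2$.

In all three cases, then, every eigenfunction that is not affine is a combination of $e_{\omega_n}$ and $e_{-\omega_n}$ with bounded coefficients. Moreover $\lambda_n\ge\omega_n^2$, and each unit interval contains a bounded number of the $\omega_n$. The affine eigenfunctions contribute at most $C\|g\|_2$ to the left sides in the lemma, so we may omit them.

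For such frequencies we have the Plancherel--P\'olya inequalities
\begin{equation}\label{eq:PP}
\|(\hat g(\pm\omega_n))_n\|_{\ell^{4/3}}\le C\|g\|_X,\qquad\Big\|\sum_nb_ne_{\pm\omega_n}\Big\|_X\le C\|(b_n)_n\|_{\ell^{4/3}}.
\end{equation}
To see this, take $\chi\in C_c^\infty(\R)$ equal to $1$ on $I$. Schur's test for the kernel $\hat\chi(\pm\omega_n-\xi)$ gives the first inequality, since $2\pi\hat g=\hat\chi*\hat g$. It also bounds the Fourier transform of $\chi\sum b_ne_{\pm\omega_n}$ in $L^{4/3}$. Multiplication by $\mathbf 1_I$ preserves this bound, by M.~Riesz's theorem that the Hilbert transform is bounded on $L^{4/3}(\R)$.

Now
\[
S_tg=\sum_ne^{-t\lambda_n}\langle g,\phi_n\rangle\phi_n,\qquad S_t\partial^*g=\sum_ne^{-t\lambda_n}\langle g,\phi_n'\rangle\phi_n.
\]
Since $\omega_n^je^{-t\lambda_n}\le C\tau^{-j}$ for $j\le3$, the inequalities \eqref{eq:PP} give the first estimate, and the second when $\tau\ge h$.

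Let $\tau<h$, and write $\langle g,\phi_n'\rangle=-\langle g',\phi_n\rangle+[g\phi_n]$. We have
\[
\|g\|_\infty\le h^{-1/4}\big(\|g\|_4+h\|g'\|_4\big),\qquad\|(\omega_n^ke^{-t\lambda_n})_n\|_{\ell^{4/3}}\le C\tau^{-k-3/4}.
\]
Hence
\[
\|\partial^kS_t\partial^*g\|_X\le C\tau^{-k}\big(h^{-1}+h^{-1/4}\tau^{-3/4}\big)\big(\|g\|_X+h\|g'\|_X\big).
\]
As $h^{-1}\le h^{-1/4}\tau^{-3/4}=\tau^{-1}(\tau/h)^{1/4}$, this is the second estimate.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:words}}]
Let $g(t)$, $0\le t\le t_*$, be the trajectory from $g_0$ to $Ug_0$. Jumps at the times $0$ and $t_*$ are isometries and may be dropped. Suppose first that $0<t_*\le1$. Let $p\in\{2,4\}$, and normalize $\|g_0\|_p=1$.

\medskip\noindent\textbf{Boundary values.} We claim that, between jumps,
\begin{equation}\label{eq:bdry}
\|g(t)\|_\infty\le Ct^{-1/(2p)},\qquad|\partial_xg(t,0)|+|\partial_xg(t,1)|\le Ct^{-1/2-1/(2p)}.
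\end{equation}
For types $\tD$ and $\tN$, the semigroup is positive and jumps preserve the modulus, so $|g(t)|\le S_t|g_0|$. The Gaussian bound for the heat kernel gives the first estimate. For type $\tN$ the boundary derivatives vanish. For type $\tD$ both $g(t)$ and $S_t|g_0|$ vanish at the endpoints. There $|\partial_xg(t)|\le|\partial_xS_t|g_0||$, and the gradient bound for the kernel applies.

For type $\tK$, the function $g(t)$ solves the ordinary Neumann heat equation between jumps, with the source
\[
[g](\delta_1-\delta_0)-12\slope(g)\,y.
\]
This is a measure of total variation at most $C\|g(t)\|_\infty$. Apply Duhamel's formula on successive intervals. Positivity of the Neumann heat kernel gives
\[
\|g(t)\|_\infty\le Ct^{-1/(2p)}+C\int_0^t(t-t')^{-1/2}\|g(t')\|_\infty\dd t',
\]
with constants independent of the jumps. The function $\|g(t)\|_\infty$ is integrable, by the energy inequality. Substituting the last display into itself replaces its kernel by a constant, and Gronwall's lemma gives the first estimate in \eqref{eq:bdry}. The second follows from the boundary condition in \eqref{eq:Kop}.

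\medskip\noindent\textbf{The Fourier transform.} Integrating by parts twice and using \eqref{eq:bdry}, we get
\[
|\partial_t\hat g(t,\xi)+\xi^2\hat g(t,\xi)|\le C\big(|\xi|+t^{-1/2}\big)t^{-1/(2p)}
\]
between jumps. Let $W(t)$ be the sum of the frequencies applied after time $t$. Then $t\mapsto\hat g(t,\xi-W(t))$ is continuous across jumps. With $\Gamma(t,\xi)=\exp\big(-\int_t^{t_*}(\xi-W(t'))^2\dd t'\big)$, it follows that
\begin{equation}\label{eq:duhamel}
|\widehat{Ug_0}(\xi)|\le\Gamma(0,\xi)|\hat g_0(\xi-W(0))|+C\int_0^{t_*}\Gamma(t,\xi)\big(|\xi-W(t)|+t^{-1/2}\big)t^{-1/(2p)}\dd t.
\end{equation}
By Jensen's inequality, $\Gamma(t,\xi)\le\exp(-(t_*-t)(\xi-\overline W_t)^2)$, where $\overline W_t$ is the mean of $W$ on $[t,t_*]$. Hence
\[
\|\Gamma(t,\cdot)\|_{4/3}\le C(t_*-t)^{-3/8}.
\]
So the part of the integral in \eqref{eq:duhamel} that contains $t^{-1/2}$ has $L^{4/3}$ norm at most $Ct_*^{1/8-1/(2p)}$.

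For the other part, put $t_n=(1-2^{-n})t_*$. Since $\partial_t\Gamma^2=2(\xi-W)^2\Gamma^2$, the Cauchy--Schwarz inequality gives
\[
\int_{t_n}^{t_{n+1}}\Gamma(t,\xi)|\xi-W(t)|\,t^{-1/(2p)}\dd t\le C\,\Gamma(t_{n+1},\xi)\,(2^{-n}t_*)^{1/2}\,t_*^{-1/(2p)}.
\]
The right side has $L^{4/3}$ norm at most $C2^{-n/8}t_*^{1/8-1/(2p)}$, which is summable in $n$. Undoing the normalization, we have shown that
\[
\|Ug_0\|_X\le C\big\|\Gamma(0,\cdot)\,\hat g_0(\cdot-W(0))\big\|_{4/3}+Ct_*^{1/8-1/(2p)}\|g_0\|_p.
\]
The choice $p=4$ proves the lemma for $t_*\le1$. For $t_*=1$, the choice $p=2$ and the bound $|\hat g_0|\le\|g_0\|_2$ give $\|Ug_0\|_X\le C\|g_0\|_2$. If $t_*>1$, apply this to the last unit of time and use $\|g(t_*-1)\|_2\le\|g_0\|_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
All constants here are absolute. If $C_0$ is large, the hypotheses force $d$ and $|\log\varepsilon|$ to be large. Let $r$ be an even integer with $2\le r\le\sqrt d$, and put $h=r/d$.

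\medskip\noindent\textbf{A rank test.} Write $x\in I$ as $x=(\iota+z)/2$, with $\iota\in\{0,1\}$ and $z\in[0,1)$. Under Lebesgue measure, $\iota$ and $z$ are independent and uniform. Let $\chi=(-1)^\iota$, and let $\psi$ be a real function of $z$ with mean $0$ and norm $1$. For $v\in L^2(\Omega)$, form the matrix
\[
\mathbf M(v)=\Big(\int_\Omega v(x)\prod_{j\in S}\chi(x_j)\prod_{j\in S'}\psi(x_j)\dd x\Big)_{|S|=|S'|=r}.
\]
The test functions are orthonormal, so the Frobenius norm of $\mathbf M(v)$ is at most $\|v\|_2$. A plane wave is a function of $(\iota_j)_j$ times a function of $(z_j)_j$. Hence a cosine network of width $k$ gives a matrix of rank at most $2k$. If $\mathbf M(u^*)=\theta\,\Id$ and $k\le\frac14\binom dr$, it follows that
\begin{equation}\label{eq:rank}
\|u^*-N_k\|_2^2\ge\frac12\binom dr\theta^2\ge\frac12h^{-r}\theta^2.
\end{equation}
Below, parity refers to the reflection $x\mapsto1-x$. The function $\chi$ is odd.

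\medskip\noindent\textbf{The Neumann problem.} The function $1+i\sqrt h\,y-e^{i\sqrt h\,y}$ has $H^1(I)$ norm $O(h)$. By \eqref{eq:H1B}, $\|1+i\sqrt h\,y\|_{\B^0}\le1+Ch$. Thus
\[
f=e^{-Cr}\re\prod_{j=1}^d(1+i\sqrt h\,y_j)
\]
has $\B^0$ norm at most $1$. Let $\phi_t$ be the ordinary Neumann heat flow of $y$, which is odd. Then
\[
u_N^*=e^{-Cr}\re\int_0^\infty e^{-t}\prod_j\big(1+i\sqrt h\,\phi_t(x_j)\big)\dd t.
\]
Take the even function $\psi=\sqrt2\cos(2\pi z)=\sqrt2\cos(4\pi x)$. If $S\ne S'$, any coordinate in $S'\setminus S$ contributes a zero factor. So $\mathbf M(u_N^*)=\theta\,\Id$, where
\[
|\theta|=e^{-Cr}h^{r/2}\int_0^\infty e^{-t}\langle\phi_t,\chi\psi\rangle^r\dd t.
\]
As $t\to\infty$, $e^{\pi^2t}\phi_t$ tends to a nonzero multiple of $\cos\pi x$, and $\langle\cos\pi x,\chi\psi\rangle=\sqrt2\,(\frac1{5\pi}-\frac1{3\pi})\ne0$. Hence $\int_0^\infty e^{-t}|\langle\phi_t,\chi\psi\rangle|\dd t$ is a positive absolute constant. Jensen's inequality gives $|\theta|\ge C^{-r}h^{r/2}$.

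\medskip\noindent\textbf{The Dirichlet problem.} Let $g_t$ be the ordinary Dirichlet heat flow of $1$, which is even. Then $u_D^*=\int_0^\infty e^{-t}\prod_jg_t(x_j)\dd t$. Take the odd function $\psi=(2h)^{-1/2}(\mathbf 1_{z<h}-\mathbf 1_{z>1-h})$. Again $\mathbf M(u_D^*)=\theta\,\Id$, now with
\[
\theta=\int_0^\infty e^{-t}\langle g_t,\chi\psi\rangle^r\langle g_t,1\rangle^{d-r}\dd t.
\]
The integrand is nonnegative. Comparison with the half-line gives
\[
g_t(x)\le\frac{\min\{x,1-x\}}{\sqrt{\pi t}},\qquad1-g_t(x)\le e^{-x^2/(4t)}+e^{-(1-x)^2/(4t)}.
\]
Let $h^2\le t\le2h^2$, and recall that $h\le d^{-1/2}$ is small. The function $\chi\psi$ is positive within $h/2$ of the endpoints, where $g_t\le1/3$. It is negative within $h/2$ of the midpoint, where $g_t\ge2/3$, and it vanishes elsewhere. So $|\langle g_t,\chi\psi\rangle|\ge\sqrt h/5$. Also $\langle g_t,1\rangle\ge1-Ch$. Therefore $\theta\ge C^{-r}h^{2+r/2}$.

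\medskip\noindent\textbf{Choice of $r$.} By \eqref{eq:rank}, every cosine network of width at most $\frac14\binom dr$ has error at least $C^{-r}$ in case (1), and at least $C^{-r}d^{-2}$ in case (2). Take $r=2\lfloor|\log\varepsilon|/C_1\rfloor$, with $C_1\ge2$ so large that $C^{-r}\ge\varepsilon^{1/2}$. For large $C_0$, both errors then exceed $2\varepsilon$. Thus accuracy $2\varepsilon$ requires width greater than $\frac14\binom dr\ge\frac14d^{r/2}$. This proves the claim for cosine networks.

Finally, let a network \eqref{eq:relu} have error at most $\varepsilon$, and put $M=|\gamma|+\sum_i|a_i|$. By Proposition~\ref{prop:embed}, its $\B^0$ norm is at most $C\sqrt d\,M$. Sampling in $L^2$ gives a cosine network of width at most $1+CdM^2\varepsilon^{-2}$ and error at most $2\varepsilon$. Hence $1+CdM^2\varepsilon^{-2}\ge\frac14d^{r/2}$, and so $M\ge d^{|\log\varepsilon|/C_0}$ when $C_0$ is large.\qed

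\addcontentsline{toc}{section}{References}
\begin{thebibliography}{AGMST12}
\bibitem[AGMST12]{AGMST} M.~S. Ashbaugh, F.~Gesztesy, M.~Mitrea, R.~Shterenberg and G.~Teschl. A survey on the Krein--von Neumann extension, the corresponding abstract buckling problem, and Weyl-type spectral asymptotics for perturbed Krein Laplacians in nonsmooth domains. arXiv:1203.5713.
\bibitem[Bar93]{Bar93} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993).
\bibitem[CH25]{CH25} Z.~Chen and L.~Huang. Barron space representations for elliptic PDEs with homogeneous boundary conditions. arXiv:2508.07559.
\bibitem[CHYZ26]{CHYZ26} Z.~Chen, L.~Huang, M.~Yang and S.~Zhou. Regularity of second-order elliptic PDEs in spectral Barron spaces. arXiv:2602.19381.
\bibitem[CLL21]{CLL21} Z.~Chen, J.~Lu and Y.~Lu. On the representation of solutions to elliptic PDEs in Barron spaces. \emph{NeurIPS}, 2021.
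\bibitem[CLLZ23]{CLLZ23} Z.~Chen, J.~Lu, Y.~Lu and S.~Zhou. A regularity theory for static Schr\"odinger equations on $\R^d$ in spectral Barron spaces. \emph{SIAM J. Math. Anal.} 55 (2023).
\bibitem[CT73]{CT73} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34 (1973).
\bibitem[DG75]{DG75} G.~Da Prato and P.~Grisvard. Sommes d'op\'erateurs lin\'eaires et \'equations diff\'erentielles op\'erationnelles. \emph{J. Math. Pures Appl.} 54 (1975).
\bibitem[EMW22]{EMW22} W.~E, C.~Ma and L.~Wu. The Barron space and the flow-induced function spaces for neural network models. \emph{Constr. Approx.} 55 (2022).
\bibitem[EW20]{EW22} W.~E and S.~Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. arXiv:2012.01484.
\bibitem[EY18]{EY18} W.~E and B.~Yu. The Deep Ritz method: a deep learning-based numerical algorithm for solving variational problems. \emph{Commun. Math. Stat.} 6 (2018).
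\bibitem[GH22]{GH22} P.~Grohs and L.~Herrmann. Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions. \emph{IMA J. Numer. Anal.} 42 (2022).
\bibitem[KB18]{KB18} J.~M. Klusowski and A.~R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. \emph{IEEE Trans. Inform. Theory} 64 (2018).
\bibitem[LLW21]{LLW21} J.~Lu, Y.~Lu and M.~Wang. A priori generalization analysis of the Deep Ritz method for solving high dimensional elliptic partial differential equations. \emph{COLT}, 2021.
\bibitem[MLLR23]{MLLR23} T.~Marwah, Z.~C. Lipton, J.~Lu and A.~Risteski. Neural network approximations of PDEs beyond linearity: a representational perspective. \emph{ICML}, 2023.
\bibitem[MLR21]{MLR21} T.~Marwah, Z.~C. Lipton and A.~Risteski. Parametric complexity bounds for approximating PDEs with neural networks. \emph{NeurIPS}, 2021.
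\bibitem[Pis81]{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'analyse fonctionnelle}, 1980--1981.
\bibitem[RPK19]{RPK19} M.~Raissi, P.~Perdikaris and G.~E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.} 378 (2019).
\bibitem[Sav98]{Sav98} G.~Savar\'e. Regularity results for elliptic equations in Lipschitz domains. \emph{J. Funct. Anal.} 152 (1998).
\bibitem[Woj26]{Woj26} S.~Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. arXiv:2607.25100.
\bibitem[Wu23]{Wu23} L.~Wu. Embedding inequalities for Barron-type spaces. arXiv:2305.19082.
\bibitem[ZR26]{ZR} Z.~Zhu and J.~Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.
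\end{thebibliography}

\end{document}
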